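\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Concentration of the Gaussian kernel dimension estimator]
{A short proof of concentration for the Gaussian kernel dimension estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive Andersson's finite-sample tail bounds for the Gaussian kernel estimator of intrinsic dimension from a pointwise quadratic inequality, a Gaussian integral and Markov's inequality. The result holds on the full original range of bandwidths, with better constants. The proof computes no variance, and it covers parameters for which the variance bound in the original argument fails.
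\end{abstract}

\maketitle

\section{Introduction}
Let $X_1,\dots,X_n$ be independent samples from a density $p$ on a $d$-dimensional submanifold $\Omega\subset\R^N$, and suppose that we wish to recover $d$. For a fixed point $x\in\Omega$ and a bandwidth $t>0$, put
\[
K_t(x,y)=e^{-\|x-y\|^2/t},\qquad S(x,t)=\frac1n\sum_{i=1}^nK_t(x,X_i).
\]
The mean of $S(x,t)$ is close to $p(x)(\pi t)^{d/2}$ when $t$ is small. Doubling $t$ should therefore multiply the sum by about $2^{d/2}$, which leads to the estimator
\begin{equation}\label{eq:estimator}
\hat d=\hat d(x,t)=2\log_2\frac{S(x,2t)}{S(x,t)}.
\end{equation}

The main theorem of Andersson \cite[Theorem~1]{And} bounds both tails of $\hat d-d$ exponentially in $n$, for all $t$ below an explicit threshold. Its proof writes each tail event as a sign condition on a sum of independent copies of $W=K_{2t}-qK_t$, for a suitable constant $q$. It then estimates kernel means at four bandwidths with the help of Gaussian concentration for Lipschitz functions, bounds the mean and variance of $W$ for each tail, and applies Bernstein's inequality.

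We start from the same variable $W$, and observe that at every point
\[
W^2\le q^2K_{t/2}+\frac{W}{3q}.
\]
In an exponential moment, the last term merely changes the coefficient of $\E[W]$. What is left of the second moment is a single kernel mean.

\textbf{Our contributions}:
\begin{enumerate}
\item We prove \cite[Theorem~1]{And} with one supporting lemma and one calculation for both tails (Theorem~\ref{thm:main}). Markov's inequality is the only probabilistic inequality used.
\item The same argument halves the constant $2^{4\pm\varepsilon}$ in that theorem and removes a dimension-dependent term from the upper tail (Remark~\ref{rem:upper}). It also avoids a variance bound that fails for some $d$ and $\varepsilon$ (Remark~\ref{rem:variance}).
\end{enumerate}

\textbf{Paper organization}: Earlier work is described in Section~\ref{sec:related}. Section~\ref{sec:method} contains the assumptions, the theorem and its proof, and Section~\ref{sec:conclusion} some closing comments. Appendix~\ref{sec:app} proves the lemma and checks that the hypotheses of \cite{And} imply ours.

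\section{Background and Related Work}\label{sec:related}
Reading a dimension from the growth of a kernel sum goes back to the correlation integral of Grassberger and Procaccia \cite{GP}, which uses an indicator kernel. Hein and Audibert \cite{HA} analyzed compactly supported kernels on submanifolds. The Gaussian version is due to Coifman, Shkolnisky, Sigworth and Singer \cite{CSSS}, and Berry and Harlim \cite{BH} automated its choice of scale.

On the finite-sample side, Farahmand, Szepesv\'ari and Audibert \cite{FSA} obtained exponential bounds for a nearest-neighbor estimator. Seo, Jeong and Kim \cite{SJK} recently found the minimax squared risk for estimating the logarithmic scale derivative of the Gaussian kernel mean, an infinitesimal analogue of \eqref{eq:estimator}. For the tail bounds considered here, the only earlier proof we know is that of \cite{And}.

From \cite{And} we take the statement, the regularity assumptions, the variable $W$, and the use of the identity $K_t^2=K_{t/2}$. Lemma~\ref{lem:moments} is a version of \cite[Lemma~3.7]{And}. We prove it in full, by the same standard projection onto the tangent space (see also \cite{CL}). Applying Markov's inequality to an exponential moment is the classical method of Bernstein and Chernoff \cite{Che}. Controlling a second moment by a multiple of the mean is familiar in learning theory as the Bernstein condition \cite{BM}, and its relation to exponential moments is studied in \cite{vE}. The new ingredient here is the pointwise inequality \eqref{eq:key}, which supplies a bound of this kind for $W$.

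\section{Methodology and main results}\label{sec:method}
Throughout, $\Omega\subset\R^N$ is a smooth submanifold of dimension $d\ge1$, and $\partial\Omega$ is its closure minus its manifold interior. Balls are open. The density $p$ is $\kappa$-Lipschitz for the Euclidean distance, $p(x)>0$, and $X$ has density $p$. We write
\[
P_t=p(x)(2\pi t)^{d/2}.
\]
We assume that $\Omega$ is regular at $x$ in the sense of \cite[Definition~3.1]{And}.

\begin{definition}[Local regularity]\label{def:regular}
Let $\Pi$ be the orthogonal projection onto $x+T_x\Omega$. The manifold is \emph{$(L,M,r)$-regular at $x$} if $\Pi$ maps $\Omega\cap B_r(x)$ diffeomorphically onto its image, and every $y\in\Omega\cap B_r(x)$ satisfies
\[
\|h_z\|\le L\|z\|^2,\qquad |V(y)-1|\le M\|z\|^2.
\]
Here $z=\Pi(y)-x$, $h_z=\Pi(y)-y$, and $V$ is the Jacobian of $\Pi^{-1}$. By orthogonality, $\|x-y\|^2=\|z\|^2+\|h_z\|^2$.
\end{definition}

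The bandwidth must be so small that the kernel is essentially confined to a ball on which $\Omega$ is nearly flat and $p$ is nearly constant.

\begin{definition}[Admissible bandwidth]\label{def:admissible}
Let $0<\eta<1$ and $\delta=\eta/10$. We call $t>0$ \emph{$\eta$-admissible} if some radius $0<r_0\le\min\{r,\dist(x,\partial\Omega)\}$ satisfies
\begin{gather}
\kappa r_0\le\delta p(x),\qquad Mr_0^2\le\delta,\qquad e^{-2L^2r_0^4/t}\ge1-\delta,\label{eq:flat}\\
e^{-r_0^2/(2t)}\le\delta p(x)(\pi t/2)^{d/2},\qquad 2^{d/2}e^{-r_0^2/(4t)}\le\delta.\label{eq:tails}
\end{gather}
\end{definition}

These five inequalities correspond to the five terms in the threshold $t_0$ of \cite{And}, and every bandwidth allowed there is admissible (Appendix~\ref{sec:threshold}).

\subsection{Concentration bounds}
Write $A=K_{2t}(x,X)\in(0,1]$, so that $K_t(x,X)=A^2$ and $K_{t/2}(x,X)=A^4$. For any $q>0$, the variable $W=A-qA^2$ satisfies
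\begin{equation}\label{eq:key}
W^2\le q^2A^4+\frac{W}{3q}.
\end{equation}
Indeed, the right side minus the left side equals
\[
2qA^3-\frac43A^2+\frac{A}{3q}=\frac{A}{3q}\Bigl(2(qA)^2+(2qA-1)^2\Bigr)\ge0.
\]
We also use the elementary bound
\begin{equation}\label{eq:exp}
e^v\le1+v+v^2\qquad(v\le3/2).
\end{equation}
For $|v|\le3/2$ it follows by summing $|v|^k/k!\le2^{1-k}v^2$ over $k\ge2$, and for $v\le-1$ the right side is at least $1$.

The geometry enters only through the next lemma, proved in Appendix~\ref{sec:lemma}.

\begin{lemma}[Kernel means]\label{lem:moments}
If $t$ is $\eta$-admissible and $t/2\le s\le2t$, then
\[
\left|\frac{\E[K_s(x,X)]}{p(x)(\pi s)^{d/2}}-1\right|\le\eta.
\]
\end{lemma}

\begin{theorem}[Concentration]\label{thm:main}
Let $\varepsilon>0$, $0<c<1$ and $\eta=c\,\frac{2^{\varepsilon/2}-1}{2^{\varepsilon/2}+1}$, and let $t$ be $\eta$-admissible. Then, for every $n\ge1$ and either choice of sign,
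\[
\P\bigl(\pm(\hat d-d)\ge\varepsilon\bigr)\le
\exp\left(\frac{-nc_\pm^2P_t}{2^{3\pm\varepsilon}+\frac23M_{d,\pm\varepsilon}\,c_\pm}\right),
\]
where $c_\pm=(1-c)\,|2^{\pm\varepsilon/2}-1|$ and $M_{d,\pm\varepsilon}=1+2^{(d\pm\varepsilon)/2}$.
\end{theorem}

This implies \cite[Theorem~1]{And}, which has $2^{4\pm\varepsilon}$ in place of $2^{3\pm\varepsilon}$ and also assumes $\eta<1/2$.

\begin{proof}
Fix the sign, and put $\theta=2^{\pm\varepsilon/2}$, $q=2^{d/2}\theta$ and $a=c_\pm$. If $q\le1$, the event is $\hat d\le d-\varepsilon$ with $\varepsilon\ge d$. It has probability zero, because $S(x,2t)>S(x,t)$ almost surely. So assume $q>1$.

By \eqref{eq:estimator}, the event is $\pm\sum_iW_i\ge0$, where $W_i=K_{2t}(x,X_i)-qK_t(x,X_i)$ are independent copies of $W=A-qA^2$. By Lemma~\ref{lem:moments} with $s=2t,\,t,\,t/2$, the means of $A$, $qA^2$ and $q^2A^4$ are $P_t$, $\theta P_t$ and $\theta^2P_t$, up to relative error $\eta$. For either sign we have $\eta(1+\theta)=c\,|\theta-1|$. Together with \eqref{eq:key}, this gives
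\[
m:=\mp\E[W]\ge aP_t,\qquad \E[W^2]\le2\theta^2P_t+\frac m3.
\]
Let $0<\lambda\le3/(2q)$ and $u=2\theta^2+a/3$. Since $|W|\le q$, we may apply \eqref{eq:exp}, and since $\lambda-\lambda^2/3>0$, we obtain
\[
\E[e^{\pm\lambda W}]\le1-\Bigl(\lambda-\frac{\lambda^2}3\Bigr)m+2\lambda^2\theta^2P_t
\le1-(\lambda a-\lambda^2u)P_t.
\]
Markov's inequality and independence now yield
\[
\P\Bigl(\pm\sum_iW_i\ge0\Bigr)\le\bigl(\E[e^{\pm\lambda W}]\bigr)^n
\le\exp\bigl(-n(\lambda a-\lambda^2u)P_t\bigr).
\]
Take $\lambda=a/Q$ with $Q=4\theta^2+\frac23qa$, so that indeed $\lambda\le3/(2q)$. As $Q\ge2u$, we have $(Q-u)(Q+2u)=Q^2+u(Q-2u)\ge Q^2$, and therefore
\[
\lambda a-\lambda^2u=\frac{a^2(Q-u)}{Q^2}\ge\frac{a^2}{Q+2u}
=\frac{a^2}{8\theta^2+\frac23(1+q)a}.\qedhere
\]
\end{proof}

\begin{remark}[A sharper upper tail]\label{rem:upper}
For the upper sign, $\E[W]<0$, so \eqref{eq:key} gives $\E[W^2]\le2\theta^2P_t$. Since $W\le1$, we may use \eqref{eq:exp} with $\lambda=a/(4\theta^2)\le1/4$. Then $\E[e^{\lambda W}]\le1-a^2P_t/(8\theta^2)$, and hence
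\[
\P(\hat d-d\ge\varepsilon)\le\exp\bigl(-nc_+^2P_t/2^{3+\varepsilon}\bigr).
\]
Thus the term containing $M_{d,\varepsilon}$, which grows like $2^{d/2}$, can be dropped.
\end{remark}

\begin{remark}[The variance in the lower tail]\label{rem:variance}
For $q=2^{(d-\varepsilon)/2}$, the original proof relies on the bound $\Var(W)\le2^{3-\varepsilon}P_t$ of \cite[Corollary~3.9]{And}. This can fail. For $d=12$ and $\varepsilon=10$ we have $W^2=A^2-4A^3+4A^4$. As $t\to0$, Lemma~\ref{lem:moments} applies with $\eta$ arbitrarily small and gives
\[
\frac{\Var(W)}{P_t}\longrightarrow\frac1{2^6}-\frac4{3^6}+\frac4{4^6}>0.011>2^{-7}.
\]
The excess is at most a multiple of $\E[W]$, by \eqref{eq:key}, which explains why the tail bound is nevertheless true.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}
Both tails of $\hat d$ are controlled by the kernel means at $t/2$, $t$ and $2t$, through the inequality \eqref{eq:key}. The proof of Theorem~\ref{thm:main} therefore applies to any distribution without an atom at $x$ whose three means obey Lemma~\ref{lem:moments}, with any real $d>0$ and any positive constant in place of $p(x)$. It would be useful to verify these estimates for noisy or singular supports. The anti-concentration theorem and the bandwidth heuristic of \cite{And} are separate results, which we have not treated.

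\appendix
\section{Gaussian kernel proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{sec:lemma}
Let $U=\Pi(\Omega\cap B_{r_0}(x))-x$, an open subset of $T_x\Omega\cong\R^d$. Let $Z$ have the Gaussian density $(\pi s)^{-d/2}e^{-\|z\|^2/s}$ on $T_x\Omega$. Changing variables by $\Pi$ inside the ball, and writing $Y=\Pi^{-1}(x+Z)$ when $Z\in U$, we get
\begin{equation}\label{eq:gauss}
\frac{\E[K_s(x,X)]}{p(x)(\pi s)^{d/2}}
=\E\left[\frac{p(Y)}{p(x)}\cdot V(Y)\cdot e^{-\|h_Z\|^2/s};\ Z\in U\right]+R,
\end{equation}
where $R$ is the contribution from outside the ball. There $K_s\le e^{-r_0^2/(2t)}$, so $0\le R\le\delta$ by \eqref{eq:tails}. By \eqref{eq:flat}, each of the three factors is within $\delta$ of $1$, and the last is at most $1$. Hence \eqref{eq:gauss} is at most $(1+\delta)^2+\delta\le1+\eta$, and at least $(1-\delta)^3\,\P(Z\in U)$.

Next, $U$ contains the disc $D=\{z:\|z\|^2+L^2r_0^4<r_0^2\}$. Indeed, if points of $U$ converge to $z\in D$, their preimages in $\Omega$ have a subsequential limit $y$ with $\|x-y\|^2\le\|z\|^2+L^2r_0^4<r_0^2$. Then $y\in\Omega$, because $r_0\le\dist(x,\partial\Omega)$, and so $z\in U$. Thus $U\cap D$ is open and closed in $D$, and $0\in U$ forces $D\subset U$.

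Finally, $\E[e^{\|Z\|^2/(4t)}]\le\E[e^{\|Z\|^2/(2s)}]=2^{d/2}$. By Markov's inequality, \eqref{eq:flat} and \eqref{eq:tails},
\[
\P(Z\notin U)\le\P(Z\notin D)\le2^{d/2}e^{-r_0^2/(4t)}e^{L^2r_0^4/(4t)}\le\frac{\delta}{1-\delta}.
\]
So \eqref{eq:gauss} is at least $(1-\delta)^2(1-2\delta)\ge1-4\delta\ge1-\eta$.\qed

\subsection{The explicit threshold $t_0$}\label{sec:threshold}
In \cite{And} one fixes $\gamma\in(1/4,1/2)$, sets $r_0=t^\gamma$, and assumes $r_0\le\min\{r,\dist(x,\partial\Omega)\}$ and $t\le t_0$. With $\delta=\eta/10$, the threshold is
\[
t_0=\min\left\{
\Bigl(\frac{\delta p(x)}{2\kappa}\Bigr)^{\frac1\gamma},\
\Bigl(\frac\delta M\Bigr)^{\frac1{2\gamma}},\
\Bigl(\frac{-\log(1-\delta)}{2L^2}\Bigr)^{\frac1{4\gamma-1}},\
s_T^{\frac1{1-2\gamma}},\
\beta^{-\frac{2}{1-2\gamma}}\right\},
\]
where $\beta=\sqrt2\bigl(\sqrt d+\sqrt{2\log(1/\delta)}\bigr)$, $s_T=\inf\{\sigma>0:f(\sigma)\ge1/2\}$, and
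\[
f(\sigma)=-\sigma\log\bigl(\delta p(x)(\pi/2)^{d/2}\bigr)+\frac{d}{2(1-2\gamma)}\,\sigma\log\frac1\sigma.
\]
A zero denominator or an empty infimum is read as $+\infty$.

Let $t\le t_0$. The first three terms give \eqref{eq:flat} directly. Since $f$ is continuous and $f(0+)=0$, the fourth gives
\[
\tfrac12\ge f(t^{1-2\gamma})=-\frac{t}{r_0^2}\log\bigl(\delta p(x)(\pi t/2)^{d/2}\bigr),
\]
which is the first inequality in \eqref{eq:tails}. The fifth gives $r_0^2/t\ge\beta^2\ge2d+4\log(1/\delta)$, so that $2^{d/2}e^{-r_0^2/(4t)}\le(2/e)^{d/2}\delta\le\delta$. Hence $t$ is $\eta$-admissible.

\end{document}
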